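# A sharp density threshold for the spectrum of the sample Fréchet mean of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When graphs are compared through their $c$ largest adjacency eigenvalues, the Fréchet mean of a sample is the graph whose eigenvalues are closest to the averaged eigenvalues. We determine when it actually has those eigenvalues. For every $c\ge4$ the threshold is edge density exactly $1/c$. Up to that density, every averaged spectrum is realized to within $2$ in each coordinate. At density $(1+\epsilon)/c$, with $\epsilon$ small, the worst-case error for large graphs on $n$ vertices has order $n\min(\epsilon^2,\epsilon/c)$. In particular, the limiting set of the $c$ largest eigenvalues of graphs, which is known to be convex for $c=2$, is not convex for any $c\ge4$.

## 1. Introduction.

Ferguson and Meyer [3] average a sample of graphs by taking its Fréchet mean for the $\ell_2$ distance between the $c$ largest adjacency eigenvalues. Their algorithm averages the eigenvalues and then looks for a graph with the averaged spectrum. It therefore needs an average of graph spectra to be, nearly, a graph spectrum. Their Theorem 2 asserts this in a setting where $c$ is fixed and the density $\rho_n$ satisfies
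$$n^{-2/3}\ll\rho_n\ll1. \tag{1}$$

Their algorithm, however, chooses $c$ from the data, and a larger $c$ retains more of the structure of the sample. How many eigenvalues can be averaged before the result stops being the spectrum of a graph? We show that the answer is $1/\rho_n$.

The proof has two ingredients: (1) a sharp lower bound on the size of a graph whose $c$ largest eigenvalues are nearly equal; (2) a graph built from a subdivision of $K_4$ that beats the linear part of this bound at second order. Averaging this graph with unions of cliques produces a spectrum that the bound forbids.

## 2. State of the Art.

Most work on the joint behavior of the largest eigenvalues concerns linear objectives, following Nikiforov [10]. The bound $\lambda_1+\lambda_2\le8n/7$, conjectured in [2], was proved in [5]. Tang [14] proved $\lambda_3\le n/3-1$, and [12] bounds $\lambda_k$ through projection constants. Lu [8] showed that locally Pareto-maximal eigenvalue vectors are realized by step graphons with boundedly many parts. Linear objectives only see the convex hull of the set of spectra, whereas our question concerns the gap between the set and its hull.

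The closest result is due to Paulin [11], who determined the limiting regions of $(\lambda_1,\lambda_2)/n$ and of $(\lambda_2,\lambda_3)/n$. Both are convex. Hou and Lu [4] found that the region of $(\lambda_1,-\lambda_n)/n$ is not convex, but the truncated spectral distance does not see the least eigenvalue. We know of no earlier result that decides convexity for three or more of the largest eigenvalues.

Several devices in our proofs have precedents. The example in Section 6 generalizes the pair of overlapping cliques used in [2, 10, 11]. Appendix B uses a logarithmic energy estimate in the manner of Moser [9], and Appendix C starts from a Soules matrix [13]. Appendix D uses weighted hexagons, which appear in [6].

## 3. Main Contributions.

For every $c\ge4$ we find the exact density at which the sample Fréchet mean can stop having the mean spectrum. We determine the order of the error just above that density, with constants independent of $c$. The lower bound is non-asymptotic, so the threshold also holds for sparse graphs with $c$ growing. The main tool is a new eigenvalue inequality, uniform in $c$, whose leading constant $3/2$ is optimal. We also show that the threshold is not $1/c$ when $c$ is $2$ or $3$.

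## 4. Notations.

Graphs are simple and have $n$ vertices. The density of $G=(V,E)$ is $2|E|/(n(n-1))$. Its adjacency eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and $\sigma_c(G)=(\lambda_1,\dots,\lambda_c)$. We write $x_+$ for the coordinatewise positive part. The constants $C$ and $\kappa$, and those implied by $O(\cdot)$, are absolute.

**Definition 1.** The set of realizable spectra is $\Lambda_n^c=\{\sigma_c(G):|V|=n\}$. The set $\Lambda_\infty^c$ consists of the vectors of the $c$ largest positive eigenvalues of graphons, padded with zeros.

**Definition 2.** A *kernel* is a symmetric $[0,1]$-valued function $W$ on a finite set of points carrying masses. It acts by $f\mapsto\int W(\cdot,y)f(y)\,dy$. A nonnegative vector is *realizable with mass $m$* if its positive entries are the positive eigenvalues of a kernel of total mass at most $m$.

A kernel of mass $1$ is a stochastic block model. So a sorted vector in $\mathbb R^c$ that is realizable with mass $1$ lies in $\Lambda_\infty^c$. A single number $x\ge0$ is realizable with mass $x$, by a clique, and masses add under disjoint unions.

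For $x\in\mathbb R^c$ we use the affine functions
$$s(x)=\sum_{i=1}^c(x_1-x_i),\qquad g(x)=\sum_{i=1}^cx_i-1,\qquad \Phi(x)=g(x)-\tfrac12s(x)=cx_1-1-\tfrac32s(x).$$

## 5. The sample Fréchet mean and its defect

A sample Fréchet mean $G_N^*$ of $G^{(1)},\dots,G^{(N)}$ minimizes $\sum_k\|\sigma_c(G)-\sigma_c(G^{(k)})\|_2^2$ over all graphs $G$ on $n$ vertices. Let $\bar\lambda=\frac1N\sum_k\sigma_c(G^{(k)})$. As observed in [3], expanding the squares gives
$$\|\sigma_c(G_N^*)-\bar\lambda\|_2=\operatorname{dist}(\bar\lambda,\Lambda_n^c). \tag{2}$$

**Definition 3 (Defect).** We denote by $\Delta(n,c,\rho)$ the supremum of (2) over all finite samples of graphs of density at most $\rho$.

The density of $G_N^*$ itself is not constrained.

## 6. The density threshold.

We begin with the easy side of the threshold. Let $c\le n/2$.

**Theorem 1 (Below the threshold).** *If every graph of the sample has density at most $1/c$, then some disjoint union of cliques $G$ satisfies $\|\sigma_c(G)-\bar\lambda\|_\infty\le2$. Hence $\Delta(n,c,1/c)\le2\sqrt c$.*

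*Proof.* See Appendix D.

The next theorem is our main result. Let $4\le c\le n$ and $0<\epsilon\le1$.

**Theorem 2 (Above the threshold).** *There are absolute constants $\kappa>0$, $C$ and $N$ with the following property. There is a sample of $N$ graphs of density at most $(1+\epsilon)/c$ such that every graph $G$ on $n$ vertices satisfies*
$$\|\sigma_c(G)-\bar\lambda\|_\infty\ge\kappa\,n\min(\epsilon^2,\epsilon/c)-C.$$

*Proof.* See Appendix B.

This order is the correct one.

**Theorem 3 (Matching upper bound).** *There are absolute constants $\epsilon_0>0$ and $C$ such that, for all $c\ge4$ and $0<\epsilon\le\epsilon_0$,*
$$\limsup_{n\to\infty}\frac1n\,\Delta\Big(n,c,\frac{1+\epsilon}c\Big)\le C\min(\epsilon^2,\epsilon/c).$$

*Proof.* See Appendix C.

Since $\Lambda_n^c/n$ converges to $\Lambda_\infty^c$ (Appendix A), Theorems 1 and 2 have the following consequence.

**Corollary 1 (Fixed $c$).** *Let $c\ge4$ and $\rho$ be fixed. Then $\Delta(n,c,\rho)=o(n)$ if and only if $\rho\le1/c$. In particular, $\Lambda_\infty^c$ is not convex.*

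For sparse graphs the natural unit is the average degree $n\rho_n$. Let $\rho_n$ satisfy (1), let $c_n\le n$, and fix $0<\epsilon\le1$.

**Corollary 2 (Sparse graphs).** *If $c_n\le1/\rho_n$, then $\Delta(n,c_n,\rho_n)=o(n\rho_n)$. If $c_n\ge(1+\epsilon)/\rho_n$, then $\Delta(n,c_n,\rho_n)\ge\frac14\kappa\epsilon\,n\rho_n$ for all large $n$.*

*Proof.* The first claim follows from Theorem 1, since $\rho_n^{-1/2}\ll n\rho_n$. For the second, apply Theorem 2 to the first $\lceil(1+\epsilon)/\rho_n\rceil\le3/\rho_n$ eigenvalues. $\square$

The assumption $c\ge4$ is necessary.

**Theorem 4 (Few eigenvalues).** *We have $\Delta(n,c,1)=o(n)$ for $c\le2$, and $\Delta(n,3,3/8)=o(n)$.*

*Proof.* See Appendix D. The case $c=2$ is a direct consequence of [11].

We finally state the inequality behind Theorem 2. Let $G$ be any graph with $\lambda_c\ge(1-\delta)\lambda_1>0$, where $0<\delta\le1/2$, and put $s=\sum_{i\le c}(\lambda_1-\lambda_i)$.

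**Theorem 5 (Size of a graph with nearly equal leading eigenvalues).**
$$n\ \ge\ c\lambda_1-\frac32\,s-Cs\,\min\Big(\frac s{\lambda_1},\ \frac1{\log^2(1/\delta)}\Big).$$

*Proof.* See Appendix B.

**Remark 1.** The classical bound $\sum\lambda_i^2\le n\lambda_1$ gives only $n\ge c\lambda_1-2s$. The next example shows that $3/2$ is optimal and that, for $c\ge4$, an error term of order $s^2/\lambda_1$ is unavoidable.

*Example 1.* Take four points of mass $a$, one for each vertex of $K_4$, and six points of mass $b$, one for each edge. Let $W_b$ equal $1$ on the diagonal and on incident vertex–edge pairs, and $0$ elsewhere.

The incidence matrix of $K_4$ has squared singular values $q=6,2,2,2$. Hence the eigenvalues of $W_b$ are $b$ (twice) and
$$\tfrac12\Big(a+b\pm\sqrt{(a-b)^2+4qab}\Big),\qquad q=6,2,2,2. \tag{3}$$
Those with the minus sign are at most $b$.

Choose $a=(1-b)/(1+5b)$, so that the largest eigenvalue is $1$. The next three equal $1-\gamma$, where $\gamma(2-a-b)-\gamma^2=4ab$. As $b\to0$,
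$$\gamma=4b-28b^2+O(b^3),\qquad m_b:=4a+6b=4-18b+120b^2+O(b^3).$$
Therefore
$$4-m_b-\tfrac32\cdot3\gamma=6b^2+O(b^3). \tag{4}$$

## 7. Conclusion.

For graphs of density $\rho$, one can average $1/\rho$ leading eigenvalues and, once $1/\rho\ge4$, no more. Beyond that point the discrepancy belongs to the Fréchet mean itself, so no algorithm can remove it.

Two questions remain open. We do not know whether $\Lambda_\infty^3$ is convex. We have also proved the upper bound of Theorem 3 only in the limit $n\to\infty$ for each $c$, and not when $c$ grows with $n$.

# Appendix

Appendix A states the results that we quote. Appendix B proves Theorems 5 and 2, Appendix C proves Theorem 3, and Appendix D proves Theorems 1 and 4.

## Appendix A. Known Results

**Theorem 6 (Spectra of graph limits).** *For fixed $c$, the set $\Lambda_\infty^c$ is compact, and $\Lambda_n^c/n\to\Lambda_\infty^c$ in the Hausdorff distance. Every graph satisfies $\sigma_c(G)_+/n\in\Lambda_\infty^c$ and $\lambda_c\ge-c$.*

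*Proof.* The last bound follows from interlacing. The rest follows from the compactness of the space of graphons, the continuity of their eigenvalues, and the convergence of $W$-random graphs [1, 7]. $\square$

**Theorem 7 (Paulin [11, Corollary 2.1], in the graphon form stated in [8]).** *We have*
$$\Lambda_\infty^2=\{x_1\ge x_2\ge0:\ x_1^2+x_1x_2+2x_2^2\le x_1+x_2\}.$$
*Every $x\in\Lambda_\infty^3$ satisfies $2(x_2^2+x_2x_3+x_3^2)\le x_2+x_3$.*

## Appendix B. Proofs of Theorems 5 and 2

The proof has five steps.

1. We reduce Theorem 5 to a bound on the integral of a function $F$ on the vertices.
2. We bound $F$ at a vertex by counting non-adjacent pairs in its neighborhood.
3. We deduce the error term $s^2/\lambda_1$.
4. We obtain the error term $s/\log^2(1/\delta)$. Here large parts of the graph may look nothing like cliques, and we remove them with a cutoff.
5. We construct the sample of Theorem 2.

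### Step 1: Reduction

Give each vertex mass $1/\lambda_1$. Integrals, norms and masses $|S|$ refer to this measure. Operators are identified with their integral kernels, and $K_y=K(\cdot,y)$. We write $K^2$ for the square of an operator and $|K|^2$ for the pointwise square of its kernel.

Let $T$ be the operator whose kernel is the adjacency matrix $A$. Its eigenvalues are $\lambda_i/\lambda_1\in[-1,1]$. The function $A_y$ is the indicator of the neighborhood $V_y$ of $y$.

Put $m=n/\lambda_1$ and $\mathcal E=s/\lambda_1$. We must prove
$$c-m\le\tfrac32\mathcal E+O(\xi\mathcal E)\quad\text{for }\xi=\mathcal E\text{ and for }\xi=\log^{-2}(1/\delta). \tag{5}$$
We may assume $m<c$.

Let $P$ be the projection onto the span of $c$ orthonormal leading eigenvectors, and set
$$H=I-T\succeq0,\qquad L=HP,\qquad R=T(I-P).$$
Then $0\preceq L\preceq\delta P$ and $\operatorname{tr}L=\mathcal E$. Define the functions
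$$d(y)=|V_y|,\qquad t=d-1=-H1,\qquad r(y)=\|R_y\|^2,\qquad \ell(y)=\langle A_y,LA_y\rangle\le\delta\,d(y).$$
Define also the nonnegative numbers $\mathcal R=\int r=\operatorname{tr}R^2$ and $\mathcal U=\langle1,H1\rangle=-\int t$.

Since $m-\mathcal U=\int d=\operatorname{tr}T^2\ge c-2\mathcal E+\mathcal R$, we have
$$c-m\le2\mathcal E-\mathcal U-\mathcal R. \tag{6}$$
In particular $\mathcal U+\mathcal R<2\mathcal E$. By (6) we may also assume that $\xi$ is smaller than any given absolute constant. When $\xi=\mathcal E$ we may replace $\delta$ by $\min(\delta,\mathcal E)$. So $\delta=O(\xi)$ in both cases.

Because $A\ge0$, we have $\langle t_+,Ht_+\rangle\le\int t_+^2$. Therefore
$$0\le\langle1+t_+,H(1+t_+)\rangle\le\mathcal U-\int t_+^2. \tag{7}$$

Let $F=\ell+t-t_+^2$. As $\int\ell=\operatorname{tr}T^2L\ge(1-2\delta)\mathcal E$, inequality (7) gives $\int F\ge(1-2\delta)\mathcal E-2\mathcal U$. It now suffices to prove
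$$\int F\le2\mathcal R+O(\xi\mathcal E). \tag{8}$$
Indeed, (8) gives $\mathcal U+\mathcal R\ge\frac12\mathcal E-O(\xi\mathcal E)$, and then (6) gives (5).

### Step 2: A local inequality

Let $B=T^2-T$. On non-adjacent pairs, $B$ is the mass of the common neighborhood. Let $\bar E_y$ be the set of pairs $(x,x')\in V_y\times V_y$ with $A(x,x')=0$, the diagonal included. Define the nonnegative functions
$$\nu(y)=|\bar E_y|,\qquad \Gamma(y)=\iint_{\bar E_y}B,\qquad J(y)=\int_{V_y}|B_y|^2,\qquad e(y)=\langle A_y,HA_y\rangle=-\int_{V_y}B_y.$$
By Fubini's theorem,
$$\int\Gamma=\iint(1-A)|B|^2=\int\big(\|B_y\|^2-J(y)\big)\,dy. \tag{9}$$

Let $\omega=\|R\|_{\rm op}\le\min(1,\sqrt{2\mathcal E})$. We have $(I-P)A_y=R_y$, and $-B_y=LA_y+(I-R)R_y$ is an orthogonal decomposition. Hence
$$\ell\le e,\qquad |e-\ell-r|\le\omega r,\qquad \|B_y\|^2\le\delta\ell+(1+\omega)^2r. \tag{10}$$
Thus $\int e$, $\int\Gamma$ and $\int J$ are all $O(\mathcal E)$.

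**Lemma 1.** *We have $\nu=dt+e$. At every vertex with $t\le1$, writing $\theta=t_+/(1+t_+)\in[0,\frac12]$,*
$$t-t_+^2+(1-4\theta)e\le\Gamma+2(1-\theta)J. \tag{11}$$
*Moreover, $\int|t|=O(\mathcal E)$.*

*Proof.* For $x\in V_y$, the non-neighbors of $x$ in $V_y$ have mass $d(y)-T^2(x,y)=t(y)-B(x,y)$. Integrating over $x\in V_y$ gives $\nu=dt+e$.

Inclusion–exclusion inside $V_y$ gives $T^2(x,x')\ge T^2(x,y)+T^2(x',y)-d(y)$. For $(x,x')\in\bar E_y$ this reads
$$1-t(y)\le B(x,x')-B(x,y)-B(x',y).$$
Integrating over $\bar E_y$, we get
$$(1-t)\nu\le\Gamma-2\int_{V_y}B_y\,\big(t(y)-B_y\big)=\Gamma+2te+2J.$$
Equivalently, $t(1-t^2)+(1-3t)e\le\Gamma+2J$. If $t\ge0$, dividing by $1+t$ gives (11). If $t<0$, the left side is at least $t+e$, and (11) follows again.

For $0\le t\le\frac12$, inequality (11) gives $t/2\le\Gamma+2J+e$. For $t>\frac12$ we have $t\le2t^2$. With (7), this shows $\int t_+=O(\mathcal E)$. Finally, $\int|t|=2\int t_++\mathcal U$. $\square$

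### Step 3: The case $\xi=\mathcal E$

Set $\theta=0$ where $t>1$. At those vertices, $F\le\ell\le2\delta t$. Where $t\le1$, we use (10), (11) and $\theta\ell\le\delta t_+$ to get
$$F\le\Gamma+2(1-\theta)J-(1-4\theta)r+\omega r+4\delta t_+.$$

Integrate, and rewrite $\int\Gamma$ using (9). The terms involving $B$ then contribute at most $2(1-\theta)\|B_y\|^2$ at a vertex with $t\le1$, and at most $\|B_y\|^2$ at any other vertex. By (10),
$$\int F\le\int(1+2\theta)r+O(\omega\mathcal R+\delta\mathcal E).$$

Since $(1-2\theta(x))(1-2\theta(y))\ge0$,
$$\int2\theta r=\iint\big(\theta(x)+\theta(y)\big)|R|^2\le\tfrac12\mathcal R+2\iint\theta(x)\theta(y)|R|^2.$$
From $0\preceq PT\preceq2T^2$ we get $|PT(x,y)|\le2\sqrt{d(x)d(y)}$. So $|R(x,y)|\le5$ whenever $\theta(x)\theta(y)\ne0$. The last integral is therefore $O((\int t_+)^2)=O(\mathcal E^2)$.

We conclude that $\int F\le(\frac32+O(\omega))\mathcal R+O(\mathcal E^2)$. As $\omega$ is small, this proves (8).

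### Step 4: The case $\xi=\log^{-2}(1/\delta)$

Put $\tau=\delta^{1/8}$ and $\eta=\sqrt\tau$.

*(a) Vertices with an almost ideal neighborhood.* Write $B=D-R$, where $D=R^2-TL$, and let $w(x)=R^2(x,x)+TL(x,x)$. Both $R^2$ and $TL$ are positive semidefinite, so
$$|D(x,x')|^2\le w(x)w(x').$$
We have $\int w\le3\mathcal E$. Also $w\le d$, because $TL\preceq T^2P$. By (7), the function $\beta=Tw$ satisfies
$$\int\beta=\int d\,w\le2\int w+4\int t_+^2=O(\mathcal E).$$

Let $X=\{|t|\le\eta,\ \beta\le\eta\}$ and let $Y$ be its complement. Then $|Y|$ and $\int_Yd$ are $O(\mathcal E/\eta)$. On $X$, inequality (11) gives $F_+\le\Gamma+2J+4\eta e$.

For $y\in X$ we have $\int_{V_y}|D_y|^2\le w(y)\beta(y)\le\eta\,w(y)$. By the Cauchy–Schwarz inequality,
$$\int_XJ\le\int_X\int_{V_y}|R_y|^2+O(\sqrt\eta\,\mathcal E).$$

To bound $\int_X\Gamma$, let $p(x,x')=|V_x\cap V_{x'}\cap X|$. On non-adjacent pairs $0\le p\le B$, and so $-pR\le\frac12|R|^2+\frac12pB$. Since $\int_X\Gamma=\iint(1-A)pB=\iint(1-A)p(D-R)$, we get
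$$\int_X\Gamma\le\iint(1-A)|R|^2+2\iint(1-A)\,p\,|D|.$$
The last integral equals
$$\int_X\iint_{\bar E_y}|D|\ \le\ \int_X\sqrt\nu\,\beta\ \le\ \Big(\int_X\nu\Big)^{1/2}\Big(\eta\int\beta\Big)^{1/2}=O(\sqrt\eta\,\mathcal E),$$
where we used $\nu\le2|t|+e$ on $X$.

In the resulting bound for $\int_X(\Gamma+2J)$, each entry of $|R|^2$ in a row of $X$ is counted at most twice. Each entry in a row of $Y$ is counted at most once. Thus
$$\int_XF_+\le2\mathcal R-\int_Yr+O(\sqrt\eta\,\mathcal E). \tag{12}$$

*(b) Vertices weakly coupled to the irregular part.* Let
$$Z=\{r>\tau^2\}\cup\{t>\tau\},\qquad \psi(y)=\|1_Z\,PA_y\|.$$
Then $\int_Zd\le|Z|+\int|t|=O(\mathcal E/\tau^2)$.

**Lemma 2.** *If $\psi(y)\le\tau$, then $t(y)-t_+(y)^2\le r(y)+O(\tau)$.*

*Proof.* We may assume $0<t(y)<1$. Let $S=V_y\setminus Z$, and put $a=|S|$ and $a'=|V_y\cap Z|$. Then $a+a'=d(y)<2$. Since $R_y=A_y-PA_y$,
$$\|1_ZR_y\|\ge\sqrt{a'}-\tau,\qquad \|1_{V\setminus Z}R_y\|\ge\|1_S-PA_y\|-\tau\ge\|(I-P)1_S\|-\tau.$$
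Hence $r(y)\ge a'+a-\langle1_S,P1_S\rangle-O(\tau)$.

Let $K$ be the restriction of $PT$ to $S\times S$. Its eigenvalues lie in $[0,1]$. Its trace is at most $a+O(\tau)$, because $PT\preceq T^2/(1-\delta)$ and $d\le1+\tau$ on $S$.

Put $\varphi(a)=((a-1)(2-a))_+$. Numbers in $[0,1]$ with sum at most $a\le2$ have sum of squares at most $a-\varphi(a)$. So $\operatorname{tr}K^2\le a-\varphi(a)+O(\tau)$.

On $S\times S$, the difference $A-K=R$ has $L^2$ norm $O(\tau)$. Using $A=|A|^2$, we obtain
$$\langle1_S,P1_S\rangle=\iint_{S\times S}A+O(\tau)=\operatorname{tr}K^2+O(\tau).$$
Therefore $r(y)\ge a'+\varphi(a)-O(\tau)$. As $\varphi$ is $1$-Lipschitz, $a'+\varphi(a)\ge\varphi(d(y))=t(y)-t(y)^2$. $\square$

By Lemma 2, $F_+\le r+\delta d+O(\tau)$ on $Y\cap\{\psi\le\tau\}$. Together with (12) and $\tau/\eta=\eta$, this gives
$$\int_{\{\psi\le\tau\}}F_+\le2\mathcal R+O(\sqrt\eta\,\mathcal E). \tag{13}$$

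*(c) The remaining vertices.* Put $h_x=PA_x$. By the symmetry of $PT$, we have $\psi(y)^2=\int_Zh_x(y)^2\,dx$. Thus $\|\psi\|^2\le\int_Zd=O(\mathcal E/\tau^2)$. The Cauchy–Schwarz inequality and $A\ge0$ give
$$\langle\psi,T\psi\rangle\ge\int_Z\langle h_x,Th_x\rangle\,dx\ge(1-\delta)\|\psi\|^2.$$
So the function $f=1+\psi/\tau^2$ satisfies
$$\langle f,Hf\rangle\le2\mathcal U+O(\delta\tau^{-6}\mathcal E)=O(\mathcal E).$$

For a function $h$, define
$$\mathcal Q(h)=\tfrac12\iint A(x,y)\big(h(x)-h(y)\big)^2=\langle h,Hh\rangle+\int t\,h^2. \tag{14}$$
From $\log^2(u/v)\le u/v+v/u-2$ and $H\succeq0$ we get
$$\mathcal Q(\log f)\le\mathcal U-\langle f^{-1},Hf\rangle\le\mathcal U+\tfrac12\langle f,Hf\rangle+\tfrac12\langle f^{-1},Hf^{-1}\rangle.$$
Since $f\ge1$, identity (14) gives
$$\langle f^{-1},Hf^{-1}\rangle\le\mathcal Q(f^{-1})+\int|t|\le\mathcal Q(\log f)+\int|t|.$$
Hence $\mathcal Q(\log f)=O(\mathcal E)$.

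Let $\chi=\min\big(1,\log f/\log(1/\tau)\big)$. Then $\chi=1$ where $\psi>\tau$, and $0\le\chi\le\psi/\tau^2$. By (14) and $H\succeq0$,
$$\int t\chi^2\le\mathcal Q(\chi)\le\frac{\mathcal Q(\log f)}{\log^2(1/\tau)}=O(\xi\mathcal E).$$
Also $\int\ell\chi^2\le\delta\big(\int\chi^2+\int|t|\big)=O(\tau^2\mathcal E)$. Finally, by (13),
$$\int F=\int(1-\chi^2)F+\int\chi^2F\le\int_{\{\psi\le\tau\}}F_++\int(\ell+t)\chi^2\le2\mathcal R+O(\xi\mathcal E).$$
This is (8), and Theorem 5 is proved. $\square$

### Step 5: The sample

Fix a small absolute constant $b_0\le1/36$, and let
$$b=b_0\min(1,c\epsilon),\qquad j=\lceil c\epsilon/8\rceil.$$
Then
$$4j\le c,\qquad jb\le b_0c\epsilon,\qquad jb^2\ge\tfrac18b_0^2\min(c^2\epsilon^2,c\epsilon).$$

Take the disjoint union of $j$ copies of $W_b$ from Example 1 and $c-4j$ cliques of mass $1$. Its mass $m$ satisfies
$$c\ge m\ge c-18jb\ge c/(1+\epsilon).$$
Rescale it to mass $1$, and let $x^1$ be the vector of its $c$ largest eigenvalues. This vector has $c-3j$ entries $1/m$ and $3j$ entries $(1-\gamma)/m$. By (4) and $\gamma\le4b$,
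$$\Phi(x^1)\ge\frac{5jb^2}c,\qquad s(x^1)\le\frac{24jb}c,\qquad x^1_1-x^1_c\le\frac{8b}c.$$
All three quantities vanish at $x^0=(1/c,\dots,1/c)$, the spectrum of $c$ equal cliques. For $N\ge40$, put
$$x=\frac{N-1}N\,x^0+\frac1N\,x^1,\qquad h=\frac{jb^2}{Nc^2}.$$

Suppose that $y=\sigma_c(G)/n$ satisfies $\|y-x\|_\infty\le h$ for some graph $G$. Both $\Phi$ and $s$ are $2c$-Lipschitz for this norm. So
$$\Phi(y)\ge\frac{3jb^2}{Nc},\qquad s(y)\le\frac{26jb}{Nc},\qquad y_1\ge\frac1{2c},\qquad y_1-y_c\le\frac{10}{Nc}.$$
Theorem 5, with $\delta=20/N$, now gives
$$3b\le26\,C\min\Big(\frac{52jb}N,\ \frac1{\log^2(N/20)}\Big).$$
If $c\epsilon\le1$ then $j=1$, and otherwise $b=b_0$. In both cases the inequality is false once $N$ is a large absolute constant. So every graph satisfies $\|\sigma_c(G)-nx\|_\infty>nh$.

It remains to turn the two kernels into graphs. We may assume that $n/c$ is large, since otherwise the bound in Theorem 2 is negative.

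For $x^1$, replace each point of mass $\mu\in\{a,b,1\}$ by a clique on $\lfloor n\mu/m\rfloor$ vertices. Join two cliques completely when the kernel equals $1$, and add isolated vertices to reach size $n$. Formula (3), decreased by $1$, applies to the rounded sizes. Its larger roots are Lipschitz and nondecreasing in $(a,b)\in\mathbb R_+^2$.

Each of the $c$ largest eigenvalues is therefore within $O(1)$ of the corresponding entry of $nx^1$, and $\lambda_1\le n/m-1$. The density is at most $\lambda_1/(n-1)\le1/m\le(1+\epsilon)/c$.

For $x^0$, take $c$ cliques on $\lfloor n/c\rfloor$ vertices and add isolated vertices. One copy of the first graph and $N-1$ copies of the second form a sample with $\|\bar\lambda-nx\|_\infty=O(1)$. Theorem 2 follows with $\kappa=b_0^2/(8N)$. $\square$

## Appendix C. Proof of Theorem 3

We first show that the linear part of Theorem 5 is attained in every direction. Let $y_1\ge\dots\ge y_k>0$, and assume that $u:=2(y_1-y_k)/y_1\le1/5$.

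**Lemma 3.** *There is an absolute constant $C_1$ such that $y$ is realizable with mass $\sum_iy_i-\frac12(1-C_1u)\,s(y)$.*

*Proof.* We may assume $u>0$. Let $\Pi_j$ be the projection of $\mathbb R^k$ onto the vectors with zero sum supported on the first $j$ coordinates. These projections are nested. So
$$M=y_1I-\sum_{j=2}^k(y_{k-j+1}-y_{k-j+2})\,\Pi_j$$
has spectrum $y$. Its off-diagonal entries are nonnegative and its row sums equal $y_1$. Put $d_i=\sum_{j\ne i}M_{ij}=y_1-M_{ii}$. Then
$$d_i\le y_1-y_k=\tfrac12uy_1,\qquad \sum_{i<j}M_{ij}=\tfrac12s(y).$$

Let $\zeta=(1-u)/(1+u^2)$. For each $i<j$, put $p=M_{ij}/(u+u^2)$ and create three points. Each carries a vector $q\in\mathbb R^k$ and a value of a function $\phi_{ij}$, which vanishes at all other points.

| mass | $q$ | $\phi_{ij}$ |
|---|---|---|
| $p$ | $e_i+u^2e_j$ | $-u$ |
| $p$ | $u^2e_i+e_j$ | $-u$ |
| $pu(1+u^2)/\zeta$ | $\zeta(e_i+e_j)$ | $1$ |

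These points contribute $p(u+u^2)=M_{ij}$ to $\int q_iq_j$. They contribute $p(1+u-u^2+u^4)\le M_{ij}/u$ to $\int q_i^2$. The total contribution to $\int q_i^2$ is thus at most $d_i/u\le y_1/2\le M_{ii}$. For each $i$, add a point with $q=e_i$ and with the mass needed to reach $\int qq^{\mathsf T}=M$. Define
$$W(x,x')=q(x)\cdot q(x')-\sum_{i<j}\phi_{ij}(x)\phi_{ij}(x').$$

Within a triple, $W$ takes the values $1-u^2+u^4$, $u^2$, $1$ and $2\zeta^2-1$. These lie in $[0,1]$ because $u\le1/5$. For any other pair of points, the two vectors $q$ share at most one nonzero coordinate, so again $W\in[0,1]$.

The table gives $\int\phi_{ij}\,q=0$. The two terms of $W$ therefore act on orthogonal subspaces, and the positive eigenvalues of $W$ are those of $M$.

The total mass is $\operatorname{tr}M-\int(|q|^2-1)$. The triple $ij$ contributes at least
$$\frac{(1+u^2)(2\zeta^2-1)}{(1+u)\zeta}\,M_{ij}=(1-O(u))\,M_{ij}$$
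to the last integral, and the added points contribute nothing. $\square$

*Proof of Theorem 3.* Let $x$ be the average of the vectors $z=\sigma_c(G^{(k)})_+/n$. By Theorem 6, it suffices to find a vector realizable with mass $1$ within $O(\min(\epsilon^2,\epsilon/c))$ of $x$. That vector need not be sorted, since sorting does not increase its distance to $x$.

If $g(x)\le0$, disjoint cliques realize $x$. So assume $g(x)>0$. Each $z$ satisfies $\|z\|_2^2\le(1+\epsilon)/c$, and hence so does $x$. It follows that
$$g(z)\le\epsilon/2,\qquad g(x)\le\epsilon/2,\qquad \sum_i(cx_i-1)^2\le c\epsilon. \tag{15}$$
Fix $\alpha>0$ with $5\alpha\le\min(1/5,1/(2C_1))$. The constant $\epsilon_0$ is chosen last, sufficiently small.

*Case 1: $c\epsilon>\alpha^2$.* Here $c\ge\alpha^2/\epsilon_0$ is large. By (15), the set $S=\{i:|cx_i-1|\le\alpha\}$ has at least $c/2+1$ elements.

Increase the largest entry indexed by $S$ by $h=8\epsilon/c\le\epsilon/2$. The entries indexed by $S$ now have $s\ge4\epsilon$ and $u\le5\alpha$. Realize them by Lemma 3, and realize the other entries by cliques. The total mass is at most $1+g(x)+h-\epsilon\le1$. Moreover $h\le8\alpha^{-2}\min(\epsilon^2,\epsilon/c)$.

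*Case 2: $c\epsilon\le\alpha^2$.* We claim that $\Phi(z)\le Cc\epsilon^2$ for each $z$. This is clear if $g(z)\le0$ or $s(z)\ge\epsilon$. Otherwise $z_1>1/c$ and $z_1-z_c<\epsilon\le z_1/2$, and the claim follows from Theorem 5. Averaging gives $\Phi(x)\le Cc\epsilon^2$.

Let $y=x+he_1$, where $h=8(C+16C_1)\epsilon^2\le\epsilon/2$. Then $g(y)\le\epsilon$. By (15) and $y_1>1/c$, we have $u\le\min(5\alpha,\,2c\,s(y))$. Lemma 3 realizes $y$ with mass
$$1+g(y)-\tfrac12(1-C_1u)\,s(y).$$
If $s(y)\ge4\epsilon$, this is at most $1$. Otherwise it is at most
$$1+\Phi(y)+16C_1c\epsilon^2=1+\Phi(x)-\frac{c-3}2\,h+16C_1c\epsilon^2\le1,$$
because $(c-3)/2\ge c/8$. $\square$

## Appendix D. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* Each graph of the sample satisfies $\sum_{i\le c}(\lambda_i)_+\le\sqrt{2c|E|}\le n$. If $\lambda_c<0$, the vanishing trace gives $(n-c+1)|\lambda_c|\le n$, so $\lambda_c\ge-2$. Hence $\bar\lambda_c\ge-2$, and the integers $k_i=\lfloor(\bar\lambda_i)_+\rfloor$ have sum at most $n$.

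Take disjoint cliques of sizes $k_i$ and add isolated vertices. The $i$-th eigenvalue is $k_i-1$ if $k_i\ge1$, and it is $0$ or $-1$ otherwise. In both cases it is within $2$ of $\bar\lambda_i$. $\square$

*Proof of Theorem 4.* The set $\Lambda_\infty^1=[0,1]$ is convex, and so is $\Lambda_\infty^2$ by Theorem 7. With Theorem 6, this settles $c\le2$.

For $c=3$, let $x$ be the average of the vectors $\sigma_3(G^{(k)})_+/n$. We show that $x\in\Lambda_\infty^3$. We may assume $g(x)>0$. Then $\|x\|_2^2\le3/8$ forces $x_1\le1/2$, and therefore $x_3>0$.

Write $y=x_2$ and $z=x_3$. Take points $0,1,2,3$ with masses
$$w_1=\frac{2y^2}{y+z},\qquad w_2=w_3=z,\qquad w_0=1-w_1-2z.$$
The second inequality of Theorem 7 is preserved by averaging, and it says that $w_0\ge0$.

On $\{1,2,3\}$, let $S$ equal $1$ on the diagonal and $-1$ off the diagonal. Let $S$ vanish on pairs involving the point $0$. The nonzero eigenvalues of $S$ are $2y$, $2z$ and $-\beta$, where $\beta=2yz/(y+z)$. The last one has eigenfunction $v=(0,z/y,1,1)$.

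For $\tau\in[0,1]$, multiply the mass of the point $0$ by $1-\tau$. Then split each point into two, labeled $\varsigma=\pm1$, in the proportions $(1\pm\tau v)/2$. Consider the kernel
$$W(p,p')=\tfrac12\big(1+\varsigma(p)\varsigma(p')S(p,p')\big).$$
Conjugation by $\varsigma$ turns $2W$ into $\varsigma\otimes\varsigma+S$. The average of $\varsigma$ over each original point is $\tau v$. So $\varsigma$ is orthogonal to the two positive eigenfunctions of $S$.

The positive eigenvalues of $W$ are therefore $y$, $z$ and $\mu/2$, where $\mu$ is the larger root of
$$\mu^2-\big(\|\varsigma\|^2-\beta\big)\mu-\beta\big(\|\varsigma\|^2-\tau^2\|v\|^2\big)=0.$$
At $\tau=0$ we have $\|\varsigma\|^2=1$, so $\mu=1$. At $\tau=1$ we have
$$\|\varsigma\|^2-\beta=\frac{2(y^2+z^2)}{y+z},\qquad \|\varsigma\|^2-\|v\|^2=2(y-z),$$
so $\mu=2y$. Since $y\le x_1\le1/2$, continuity gives a value of $\tau$ with $\mu/2=x_1$. $\square$
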